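# Certifying and localizing peaks of a standardized field, for every signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region drawn around a peak of a noisy image is meant to contain a peak of the underlying signal. For peaks selected by thresholding, guarantees of this kind have been asymptotic and have required a signal made of sharp, well-separated peaks. We remove both restrictions. Our method reports a peak of a standardized Gaussian field on $\mathbb R^d$ when the contours around it are convex and the standardized gradient along the outermost one exceeds a $\chi_{d+1}$ quantile. The reported region is the ordinary $\chi^2_d$ score region, with no correction for selection. For every $C^1$ signal and every threshold, we prove that the expected number of reported regions containing no true peak is at most $\alpha$ times the expected number of peaks above the threshold. The argument extends to peak heights and to the false coverage rate. Under high curvature the regions coincide with the usual Wald ellipsoids. Under very strong selection some peaks go unreported, and we show that every valid method shares this limitation.

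## 1 Introduction

Peak inference summarizes a smooth random field by its high local maxima. In neuroimaging and astronomy each reported peak is read as two claims: the signal has a local maximum in the vicinity, and that maximum lies in a stated region.

Green and Taylor (2025) gave a theory of such claims after selection. They threshold the peaks, test their heights, and draw a Wald ellipsoid around each significant one. They show that the expected number of ellipsoids that miss, divided by the expected number of thresholded peaks, is asymptotically at most $\alpha$.

Their theorem requires the curvature at every true peak to diverge. It also requires the gradient of the signal to diverge uniformly away from the peaks and the null region. This excludes saddles, shoulders, raised plateaus, and signals that taper smoothly to zero. Some such assumption is needed for their method. On a high plateau, nearly every observed peak passes a test of height, although there is nothing to localize.

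We ask whether the same error rate can be controlled with no knowledge of the signal, and without enlarging the regions. It can.

### 1.1 Summary of contributions

We replace the test of height by a test of steepness along a contour. The main results are as follows.

- *Miscoverage for every signal.* The per-comparison miscoverage rate is at most $\alpha$ for every $C^1$ signal, in every dimension and at every threshold (Theorem 1). There is no remainder term, and the noise need not be stationary.
- *Heights and false coverage rate.* The guarantee extends to peak heights (Theorem 2). Versions of the method control the familywise error and the false coverage rate in finite samples (Theorem 3). Control of the latter was raised as a question by Green and Taylor.
- *No loss under high curvature.* In the range of thresholds where their location theory applies, a thresholded peak near a true peak is reported with probability tending to one. Its region is asymptotically their ellipsoid (Theorem 4).
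- *The price of very strong selection.* Beyond that range we find the limiting probability of a report, and bound it for all valid methods (Theorem 5). Our method attains the bound when $d=1$, and attains its exponent as $\alpha\to0$ in every dimension.

### 1.2 Previous work

Schwartzman et al. (2011) and Cheng and Schwartzman (2017) asymptotically control the rate at which peaks are detected outside the support of the signal. Mor Waknin and Shkolnisky (2026) obtain asymptotic control at a prescribed spatial tolerance, for well-separated copies of known templates. Davenport et al. (2022) give asymptotic regions for peak location without selection. The closest work is that of Green and Taylor, whose model and error rate we adopt.

A separate literature certifies modes of a density. It uses simultaneous inference over locations and scales (Chaudhuri and Marron, 1999; Dümbgen and Walther, 2008; Eckle et al., 2018) or sample splitting (Genovese et al., 2016). Theorem 1 uses neither, and its critical values depend only on $d$ and $\alpha$.

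Several ingredients are classical. Score regions for a stationary point go back to Box and Hunter (1954). Separating a statistic from an independent residual is standard in selective inference (Fithian et al., 2014; Taylor et al., 2016). Our scaling argument resembles the one behind Kneser's (1951) inequality for parallel sets, and our use of monotonicity in the height resembles that of Ylvisaker (1965). The new step is to mark each peak at a point chosen using the unknown signal, in such a way that flattening the field there preserves the mark. The finite-sample proofs do not use the Kac–Rice formula.

### 1.3 Outline

Section 2 describes the method. Section 3 gives the finite-sample guarantees, and Section 4 treats size and power. Section 5 discusses limitations. Proofs are in Sections 6 and 7.

## 2 Peak localization via contours

### 2.1 Signal-plus-noise model

On a bounded open set $\mathcal T\subset\mathbb R^d$ we observe
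$$Y_t=\mu_t+\epsilon_t .$$
The signal $\mu\in C^1(\mathcal T)$ is arbitrary. The noise is a centered Gaussian field with $C^1$ paths and known covariance $K$. We assume throughout that
$$K(t,t)=1,\qquad K(s,t)<1\ \text{ for } s\neq t,\qquad \Lambda_t:=\operatorname{Cov}[\nabla\epsilon_t]\succ0 .$$

A *true peak* is a local maximum of $\mu$ near which $\mu$ is not constant, and $T^*$ is the set of true peaks. Points inside a null region or a plateau are therefore not true peaks. The set $T^*$ may be empty or infinite.

Fix a threshold $v\in\mathbb R$, and let $N_v=N_v(Y)$ be the number of local maxima of $Y$ with height above $v$. We write $\phi$ and $\Psi$ for the standard normal density and survival function. The upper $\alpha$ quantile of the $\chi_\nu$ distribution is $c_\nu=c_\nu(\alpha)$.

### 2.2 Hills

Fix contour levels $v=u_1<u_2<\cdots$ in advance. Either they increase to infinity, or there are $J$ of them and we set $u_{J+1}=\infty$.

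A *hill* at level $u_j$ is a connected component $S$ of $\{Y>u_j\}$ that is relatively compact in $\mathcal T$ and on which $Y\le u_{j+1}$. Its boundary $\partial S$ is its *rim*. Hills are the sets enclosed by the innermost contours of a contour map, and distinct hills are disjoint. With a single level they are the usual supra-threshold clusters.

Define the standardized slope at $t$, and the regression of the field on its gradient at $t$, by
$$\sigma_t=\big(\nabla Y_t'\Lambda_t^{-1}\nabla Y_t\big)^{1/2},\qquad \ell_t(s)=\operatorname{Cov}[\nabla\epsilon_t,\epsilon_s]'\Lambda_t^{-1}\nabla Y_t .$$
We call a hill *convex* if
$$\ell_t(s)>0\quad\text{for all distinct } s,t\in\bar S \text{ with } Y_s\ge Y_t. \tag{1}$$
This is a property of the observed field. It is checked by the method and is not an assumption.

To see the reason for the name, suppose $K(s,t)=f(\|M(s-t)\|^2)$ with $f'<0$, as for Gaussian and Matérn kernels. Then $\ell_t(s)$ is a positive multiple of $\nabla Y_t'(s-t)$. So (1) holds when the hill has one critical point and its contours bound strictly convex sets.

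### 2.3 The method

**Algorithm 1 (peak localization via contours).**

1. Find the hills of $Y$.
2. Report a hill $S$ if it is convex and $\min_{t\in\partial S}\sigma_t>c_{d+1}(\alpha)$.
3. For each reported hill, return the region $C_S=\{t\in S:\sigma_t<c_d(\alpha)\}$.

A reported hill is *false* if $C_S\cap T^*=\emptyset$. Let $V$ be the number of false hills.

**Result 1** (Theorem 1, informal). *Whatever the signal, $\mathbb E V\le\alpha\,\mathbb E N_v$.*

**Result 2** (Theorems 4 and 5, informal). *Near a sharp true peak, $C_S$ is asymptotically the Wald ellipsoid. Step 2 withholds a non-vanishing fraction of such peaks only when selection is so strong that some loss is unavoidable.*

## 3 Finite-sample guarantees

### 3.1 Per-comparison miscoverage

**Theorem 1.** *For every $\mu\in C^1(\mathcal T)$, every choice of levels and every $\alpha\in(0,1)$, Algorithm 1 satisfies*
$$\mathbb E V\le\alpha\,\mathbb E N_v .$$

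The ratio $\mathbb EV/\mathbb EN_v$ is the per-comparison miscoverage rate of Green and Taylor, with one change. They ask that the region contain the nearest true peak. Since true peaks need not exist or be separated here, we ask that it contain some true peak.

The two critical values correspond to two ways of failing.

*The hill contains a true peak.* Mark the true peak $t$ at which $Y$ is highest. Before selection, $\sigma_t\sim\chi_d$. By convexity, reducing the gradient at $t$ shrinks the part of the hill above $t$, so $t$ keeps its mark. Being marked therefore favors small slopes, and the $\chi_d$ quantile remains valid.

*The hill contains no true peak.* Then $\mu$ is largest at a point $p$ of the rim, which we mark. Scaling down $\nabla Y_p$ and $Y_p-u_j$ together shrinks the hill and preserves the mark. This scales $d+1$ coordinates, which leads to $\chi_{d+1}$. The unknown $\nabla\mu_p$ can only help, because it points out of the hill while $\nabla Y_p$ points in.

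Finally, marks of the two kinds together number at most $N_v$. This is why $\alpha$ need not be divided between the cases.

### 3.2 Height

Fix $\beta\in(0,1)$ and $m>0$. For $y>v$, let $J(y)$ be the set of $x$ satisfying
$$\frac{\Psi(y-x)}{\Psi(v-x)}<1-\frac\beta2
\qquad\text{and}\qquad
\frac{\Psi(y-x-2d/m)}{\Psi\big(\max(v,\,y-m/2)-x-2d/m\big)}>\frac\beta2 . \tag{2}$$
As $m\to\infty$, this becomes the usual Truncated Gaussian interval.

Let $m_S$ be the infimum of $\ell_t(s)/\{1-K(s,t)\}$ over the pairs in (1). It measures the observed curvature of the hill. For a reported hill put $I_S=\bigcup_{t\in C_S}J(Y_t)$, omitting the second condition in (2) if $m_S<m$.

**Theorem 2.** *Let $V'$ count the reported hills for which no true peak $t$ has both $t\in C_S$ and $\mu_t\in I_S$. For every $\mu\in C^1(\mathcal T)$,*
$$\mathbb EV'\le(\alpha+\beta)\,\mathbb EN_v .$$

### 3.3 Familywise error and false coverage rate

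We can also adjust for multiplicity using the observed number of peaks. That count must be made stable under the perturbations used in the proof. For a hill $S$ and $x>0$, define
$$\mathcal P(S)=\{Y-aK(\cdot,t)-b\,\ell_t:\ t\in S,\ a,b\in[0,1]\},$$
$$\bar N_S=\sup_{Y'\in\mathcal P(S)}N_v(Y'),\qquad \alpha_S(x)=\frac{x}{x+\bar N_S}.$$
These are functions of the data. When $K$ has finite range, the perturbations affect only peaks near $S$.

**Theorem 3.** *Let $q\in(0,1)$. The following hold for every $\mu\in C^1(\mathcal T)$.*

*(a) If each hill is treated at level $\alpha_S(q)$, then with probability at least $1-q$ every reported region contains a true peak.*

*(b) Fix an integer $\bar r\geq1$, and put $x_r=q\min(r,\bar r)/\sum_{i\le\bar r}i^{-1}$. Let $\hat r$ be the largest $r\geq 0$ such that at least $r$ hills are reported at the levels $\alpha_S(x_r)$. Using the levels $\alpha_S(x_{\hat r})$ gives*
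$$\mathbb E\left[\frac{V}{\max(1,\ \text{number of reported regions})}\right]\le q .$$

The harmonic factor is that of Benjamini and Yekutieli (2001, 2005) for arbitrary dependence.

## 4 Size and power under high curvature

### 4.1 Comparison with the Wald ellipsoid

We now consider a sequence of signals with an increasingly sharp peak. Choose coordinates so that the peak is at $0$ and $\Lambda_0=I$.

**Assumption 1.** The noise law is fixed and has $C^3$ paths. The levels are $u_j=v_n+(j-1)\Delta$ for a fixed $\Delta>0$. The signals satisfy $\nabla\mu_{n,0}=0$ and $\lambda_n:=\lambda_{\min}(-\nabla^2\mu_{n,0})\to\infty$. Their second and third derivatives are $O(\lambda_n)$ on a fixed closed ball about $0$ in $\mathcal T$. With $\theta_n=(v_n-\mu_{n,0})_+$,
$$\frac{\theta_n}{\theta_n+\lambda_n}\to\tau\in[0,1).$$

The location guarantee of Green and Taylor covers $\tau=0$. The case $\tau>0$ is their very strong selection pressure.

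Let $\varrho_n=\lambda_n^{-2/3}$, and let $\mathcal D_n$ be the event that $Y$ exceeds $v_n$ somewhere in $B(0,\varrho_n)$. For a peak $\hat t$ with $\hat H=-\nabla^2Y_{\hat t}$, define
$$W(b)=\{t:(t-\hat t)'\hat H\Lambda_{\hat t}^{-1}\hat H(t-\hat t)<b^2c_d^2\}.$$
Thus $W(1)$ is the Wald ellipsoid.

**Theorem 4.** *Under Assumption 1, the following hold conditionally on $\mathcal D_n$.*

*(a) With probability tending to one, $B(0,\varrho_n)$ contains exactly one peak $\hat t$, and it lies in a convex hill $S$ with $m_S\geq\lambda_n/2$.*

*(b) The probability that $S$ is reported tends to $\exp(-\tau c_{d+1}^2/2)$.*

*(c) For each $\delta\in(0,1)$, with probability tending to one, $W(1-\delta)\subset C_S\subset W(1+\delta)$ whenever $S$ is reported.*

*(d) If $\tau=0$, the probability that $0\in C_S$ tends to $1-\alpha$.*

When $\tau>0$ the Wald ellipsoid undercovers, as Green and Taylor show. Algorithm 1 keeps the same ellipsoid but reports it less often.

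### 4.2 A bound for all valid methods

Suppose $\epsilon$ is stationary on $\mathbb R^d$, with $C^3$ paths and $\Lambda=I$, and fix $\mathcal T$. Let $\mathbb P_\xi$ denote the law of $Y$ when $\mu=\lambda_nK(\cdot,\xi)$, and $\mathbb P_\varnothing$ its law when $\mu\equiv0$. Let $\mathcal D_n(\xi)$ be the event $\mathcal D_n$ centered at $\xi$.

Under $\mathbb P_\varnothing$ every report is false. So any method with the guarantee of Theorem 1 satisfies the hypothesis below.

**Theorem 5.** *Let $v_n\to\infty$ and $\lambda_n/v_n\to1-\tau$, with $\tau\in(0,1)$. Let $\mathcal R_n$ be any data-dependent, possibly randomized, subset of the peaks above $v_n$, with $\mathbb E_\varnothing|\mathcal R_n|\le\alpha\,\mathbb E_\varnothing N_{v_n}$. Then*
$$\limsup_{n\to\infty}\frac1{|\mathcal T|}\int_{\mathcal T}\mathbb P_\xi\big(\mathcal R_n\cap B(\xi,\varrho_n)\neq\emptyset\ \big|\ \mathcal D_n(\xi)\big)\,d\xi\le\alpha^\tau .$$

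By Theorem 4, the corresponding limit for Algorithm 1 is $\exp(-\tau c_{d+1}^2/2)$. Since $c_2^2=2\log(1/\alpha)$, this equals $\alpha^\tau$ when $d=1$. For any fixed $d$ it is $\alpha^{\tau(1+o(1))}$ as $\alpha\to0$.

## 5 Summary and discussion

An unadjusted score region both certifies and localizes a true peak, provided it sits inside a convex hill with a steep rim. The error is at most $\alpha$ per thresholded peak, whatever the signal.

Theorem 1 is a marginal guarantee. It does not assert coverage conditional on being reported. Constant variance is used essentially, since it lets us change the gradient at a point without changing the height, and we have not treated an estimated covariance. Our results on power are asymptotic. At moderate curvature a peak can be lost because it lies just above a contour level, so the spacing of the levels deserves study. Finally, for $d\ge2$ we do not know whether $c_{d+1}$ can be lowered in Step 2.

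## 6 Proofs for Section 3

We prove a weighted form of Theorem 1.

**Proposition 1.** *Let $w\geq0$ be a bounded Borel function of the field. Suppose each hill $S$ is treated at a level $\alpha_S\in[0,1)$ satisfying*
$$\frac{\alpha_S}{1-\alpha_S}\le w(Y')\quad\text{for all }Y'\in\mathcal P(S). \tag{3}$$
*Then $\mathbb E[(1+w(Y))V]\le\mathbb E[w(Y)N_v]$, with the convention $0\cdot\infty=0$.*

Theorem 1 is the case $w\equiv\alpha/(1-\alpha)$. We use two elementary facts repeatedly.

**(F1)** Fix $t$ and put $z_t=\Lambda_t^{-1/2}\nabla Y_t$, so that $\sigma_t=\|z_t\|$. Since the variance is constant, $Y_t$, $z_t$ and the residual field $Y-Y_tK(\cdot,t)-\ell_t$ are independent. At $t$, the function $K(\cdot,t)$ has value $1$ and gradient $0$, while $\ell_t$ has value $0$ and gradient $\nabla Y_t$. Hence subtracting $aK(\cdot,t)+(1-\kappa)\ell_t$ from $Y$ maps $(Y_t,z_t)$ to $(Y_t-a,\kappa z_t)$ and leaves the residual unchanged.

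**(F2)** Let $U$ be open and relatively compact in $\mathcal T$. If $Y'\le y$ on $\partial U$, then every component of $\{Y'>y\}$ that meets $U$ lies in $U$.

Some events below require a Borel condition to hold for all values of a real parameter. Such events are coanalytic, hence universally measurable.

### 6.1 Markers

Fix finite sets $P\subset T^*$ and $G\subset\mathcal T$. Rank the points of $G$ by the value of $\mu$, breaking ties lexicographically by coordinates. When $\nabla Y_t\neq0$, let $U_t$ be the component of $\{Y>Y_t\}$ that contains $t+\delta\nabla Y_t$ for all small $\delta>0$.

- A point $t\in P$ is *free* if $Y_t>v$, $\nabla Y_t\neq0$, and $U_t$ is relatively compact in $\mathcal T$ and disjoint from $P$.
- A free point $t$, with $u_j<Y_t\le u_{j+1}$, is a *peak marker* if $Y\le u_{j+1}$ on $U_t$. Its territory is $U_t$.
- A point $p\in G$ is a *rim marker* if it is the top-ranked point of $G\cap S$ for a hill $S$ disjoint from $P$. Its territory is $S$.

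**Lemma 1.** *Almost surely there are at most $N_v$ markers of the two kinds together, and at most $N_v$ free points.*

*Proof.* Each territory, and each $U_t$ with $t$ free, contains a local maximum of $Y$ above $v$. So it suffices to prove disjointness.

The values of $Y$ on $P$ are almost surely distinct, since $K(s,t)<1$. Suppose $U_t$ meets a component $U$ of $\{Y>y\}$, where $y<Y_t$. The set $U_t\cup\{t\}$ is connected and lies in $\{Y>y\}$, so $t\in U$. Thus $U$ is not disjoint from $P$. This shows that the sets $U_t$, for $t$ free, are disjoint.

Now let $t$ be a peak marker with $u_j<Y_t\le u_{j+1}$. Its territory can meet only hills at level $u_j$. By the same argument, such a hill contains $t$ and so has no rim marker. Finally, distinct hills are disjoint. ∎

### 6.2 The rim of a hill

**Lemma 2.** *Let $S$ be a convex hill at level $u$, and let $1<g_0\le g_1<\infty$. There is $a_0>0$ such that, whenever $p\in S$ and $a:=Y_p-u\le a_0$,*
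$$\ell_p(s)+g\,a\,K(s,p)\geq0\qquad\text{for all } s\in\bar S,\ g\in[g_0,g_1].$$

*Proof.* Otherwise there are violations $(p_i,s_i,g_i)$ with $a_i\to0$. Passing to a subsequence, $p_i\to q\in\partial S$ and $s_i\to s\in\bar S$. If $s\neq q$, the expression tends to $\ell_q(s)>0$, a contradiction. So $s=q$ and $K(s_i,p_i)\to1$. By (1), a violation then requires $u\le Y_{s_i}<Y_{p_i}$ for large $i$.

Condition (1) also gives $\nabla Y_q\ne0$. By the implicit function theorem, $\{Y>u\}$ coincides with $S$ near $q$. Put $e=\nabla Y_q/\|\nabla Y_q\|$. Moving from $s_i$ in the direction $e$, we reach a point $s_i'\in S$ with $Y_{s_i'}=Y_{p_i}$ within distance $(1+o(1))a_i/\|\nabla Y_q\|$.

By (1), $\ell_{p_i}(s_i')\geq0$. The gradient $\nabla_s\ell_p(s)$ is jointly continuous, and equals $\nabla Y_q$ at $s=p=q$. Therefore $\ell_{p_i}(s_i)\geq-(1+o(1))a_i$. Since $g_i\geq g_0>1$, the expression is eventually positive, a contradiction. ∎

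**Lemma 3.** *Let $S$ be a convex hill disjoint from $T^*$. Put $G_k=2^{-k}\mathbb Z^d\cap\mathcal T$, and let $p_k$ be the top-ranked point of $G_k\cap S$. Every limit point $q$ of $(p_k)$ lies on $\partial S$ and satisfies $\nabla Y_q'\Lambda_q^{-1}\nabla\mu_q\le0$.*

*Proof.* Since $S$ is open and the grids become dense, $q$ maximizes $\mu$ over $\bar S$.

A maximizer lying in $S$ is a local maximum but not a true peak, so $\mu$ is constant near it. The set of such maximizers is therefore open and closed in $S$. If it is empty, then $q\in\partial S$. Otherwise $\mu$ is constant on $S$. The tie-breaking rule then makes $q$ maximize the first coordinate over $\bar S$, and again $q\in\partial S$.

The vector $\Lambda_q^{-1}\nabla Y_q$ has positive inner product with $\nabla Y_q$, so it points into $S$. The derivative of $\mu$ in that direction is thus at most zero. ∎

### 6.3 A one-dimensional inequality

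Let $F_\nu$ be the $\chi_\nu$ distribution function, for real $\nu>0$, and put $O_\nu=(1-F_\nu)/F_\nu$.

**Lemma 4.** *Let $\eta\in(0,1)$ and $\sigma_-\geq0$. Let $h,w\geq0$ be measurable functions on $(0,\infty)$, with $w$ bounded, and let $B\subset M\subset(0,\infty)$ be measurable. Suppose each $\sigma\in B$ satisfies $F_\nu(\sigma_-)\le\eta F_\nu(\sigma)$ and, for all $\sigma'\in(\sigma_-,\sigma]$,*
$$\sigma'\in M,\qquad h(\sigma)\le(1+\eta)h(\sigma'),\qquad O_\nu(\sigma)\le(1+\eta)w(\sigma').$$
*Then, with $C_\eta=(1+\eta)^2/(1-\eta)$,*
$$\int_Bh\,dF_\nu\le C_\eta\int_{M\setminus B}wh\,dF_\nu .$$

*Proof.* Assume $B\neq\emptyset$. Put $\sigma_0=\inf B$, which is positive because $w$ is bounded, and put $h^*=\sup_Bh$. The left side is at most $h^*\{1-F_\nu(\sigma_0)\}$.

The interval $(\sigma_-,\sigma_0)$ lies in $M\setminus B$ and has $F_\nu$-measure at least $(1-\eta)F_\nu(\sigma_0)$. On it, $h\geq h^*/(1+\eta)$ and $w\geq O_\nu(\sigma_0)/(1+\eta)$. Multiplying these three bounds gives the claim. ∎

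### 6.4 Proof of Proposition 1

Fix $L>1$ and $\eta\in(0,1)$. Choose $\gamma>1$ such that $O_{d+\gamma}\le(1+\eta)O_{d+1}$ on $[1/L,L]$. Then choose $\sigma_->0$ such that $F_{d+\gamma}(\sigma_-)\le\eta F_{d+\gamma}(1/L)$.

**Bad peak markers.** For $t\in P$, put $Y^\kappa=Y-(1-\kappa)\ell_t$. Call $t$ *bad* if, for every $\kappa\in(0,1]$, it is a peak marker of $Y^\kappa$ and $O_d(\sigma_t)\le w(Y^\kappa)$.

Since $\nabla\mu_t=0$, we have $z_t\sim N(0,I)$. Condition on $Y_t$, the residual and $z_t/\sigma_t$. By (F1), $\sigma_t$ then has law $F_d$, and $Y^\kappa$ is the field obtained by replacing $\sigma_t$ with $\kappa\sigma_t$. Apply Lemma 4 with $h\equiv1$ and lower endpoint $0$, and integrate over the conditioning variables. This gives
$$\mathbb P(\text{bad})\le C_\eta\,\mathbb E\big[w(Y);\ \text{marker but not bad}\big]. \tag{4}$$

**Bad rim markers.** Fix $p\in G$ and a level $u_j$. When $a:=Y_p-u_j>0$, put
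$$Y^\kappa=Y-(1-\kappa^\gamma)aK(\cdot,p)-(1-\kappa)\ell_p,$$
$$h_p(\kappa)=\phi(u_j+\kappa^\gamma a-\mu_p)\exp\big(\kappa\nabla Y_p'\Lambda_p^{-1}\nabla\mu_p\big).$$
Call $p$ *bad at level $u_j$* if $\sigma_p\in[1/L,L]$ and the following hold for every $\kappa\in[\sigma_-/L,1]$:

1. $p$ is the rim marker of a hill of $Y^\kappa$ at level $u_j$;
2. $h_p(1)\le(1+\eta)h_p(\kappa)$;
3. $O_{d+1}(\sigma_p)\le w(Y^\kappa)$.

Change variables to $z_p=\sigma\omega$ and $a=b\sigma^\gamma$, with $\|\omega\|=1$ and $b>0$. Then $da\,dz_p=\sigma^{d+\gamma-1}\,d\sigma\,db\,d\omega$. Given $b$, $\omega$ and the residual, the law of $\sigma$ is proportional to $h\,dF_{d+\gamma}$, where
$$h(\sigma)=\phi(u_j+b\sigma^\gamma-\mu_p)\exp\big(\sigma\,\omega'\Lambda_p^{-1/2}\nabla\mu_p\big).$$
The field $Y^\kappa$ is obtained by replacing $\sigma$ with $\kappa\sigma$, and $h_p(\kappa)=h(\kappa\sigma)$. So Lemma 4 applies with $\nu=d+\gamma$, and (4) holds for the pair $(p,u_j)$.

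**Counting.** Let $\mathsf M$ be the number of markers and $\mathsf B$ the number of bad markers. Summing (4) gives $\mathbb E\mathsf B\le C_\eta\mathbb E[w(\mathsf M-\mathsf B)]$. Since $C_\eta\geq1$, Lemma 1 yields
$$\mathbb E[(1+w)\mathsf B]\le C_\eta\,\mathbb E[wN_v]. \tag{5}$$
This bound does not depend on $P$ or $G$.

**False hills contain bad markers.** Take $G=G_k$ as in Lemma 3. Take $P=P_k$, where the $P_k$ are increasing finite subsets of $T^*$ whose union is dense in $T^*$. Let $V_L$ count the false hills with $1/L<\sigma<L$ on the rim, and let $S$ be one of them, at level $u_j$. We show that $S$ contains a bad marker for all large $k$.

*Case 1: $S$ meets $T^*$.* For large $k$ it meets $P_k$. Let $t$ maximize $Y$ over $S\cap P_k$. Since $t\notin C_S$, we have $\sigma_t\geq c_d(\alpha_S)>0$. Also $U_t\subset S$ and $U_t\cap P_k=\emptyset$, so $t$ is a peak marker.

By (1), $Y^\kappa\le Y$ on $\bar U_t$, while $Y^\kappa_t=Y_t$. By (F2), the territory of $t$ for $Y^\kappa$ lies in $U_t$. So $t$ remains a peak marker. By (3), $O_d(\sigma_t)\le\alpha_S/(1-\alpha_S)\le w(Y^\kappa)$. Hence $t$ is bad.

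*Case 2: $S$ is disjoint from $T^*$.* The point $p=p_k$ of Lemma 3 is a rim marker, and $a=Y_p-u_j\to0$ as $k\to\infty$. For large $k$ we have $\sigma_p\in[1/L,L]$ and $\sigma_p>c_{d+1}(\alpha_S)$. Condition 3 follows from (3) once $a\le1$. Uniformly in $\kappa$,
$$\log\frac{h_p(1)}{h_p(\kappa)}=(1-\kappa)\nabla Y_p'\Lambda_p^{-1}\nabla\mu_p+O(a).$$
By Lemma 3 this is at most $o(1)$, which gives condition 2.

For condition 1, write
$$Y-Y^\kappa=(1-\kappa)\{\ell_p+g(\kappa)\,a\,K(\cdot,p)\},\qquad g(\kappa)=\frac{1-\kappa^\gamma}{1-\kappa},\quad g(1)=\gamma .$$
On $[\sigma_-/L,1]$ the function $g$ is continuous and exceeds $1$. So for large $k$, Lemma 2 gives $Y^\kappa\le Y$ on $\bar S$ for all these $\kappa$. Also $Y_p^\kappa=u_j+\kappa^\gamma a>u_j$. By (F2), the component of $\{Y^\kappa>u_j\}$ containing $p$ lies in $S$. It is therefore a hill disjoint from $P_k$, and $p$ is its top-ranked grid point. Hence $p$ is bad.

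**Conclusion.** Hills are disjoint, so $V_L\le\liminf_k\mathsf B_k$. By (5) and Fatou's lemma, $\mathbb E[(1+w)V_L]\le C_\eta\mathbb E[wN_v]$. Let $\eta\downarrow0$ and then $L\uparrow\infty$. The slope is positive and bounded on the rim of a convex hill, so $V_L\uparrow V$. ∎

### 6.5 Proof of Theorem 2

Fix a finite $P\subset T^*$ and a point $t\in P$. We bound the two ways in which $\mu_t$ can fall outside $J(Y_t)$.

**Low points.** Call $t$ *low* if it is free and $x=\mu_t$ violates the first condition in (2). For $b>0$, the field $Y'=Y+bK(\cdot,t)$ satisfies $Y'\le Y'_t$ on $\partial U_t$, because $K\le1$. By (F2), a free point stays free when its height is raised in this way.

Condition on $z_t$, the residual and $Y_t>v$. Being free is then an increasing event in $Y_t$. The violation is a decreasing event of probability $\beta/2$. Such events are negatively correlated, so $\mathbb P(\text{low})\le(\beta/2)\mathbb P(\text{free})$.

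**High points.** Put $Y^{(b)}=Y-bK(\cdot,t)-(1-e^{-2b/m})\ell_t$. Call a free point $t$ *high* if $x=\mu_t$ violates the second condition in (2), and $t$ is free for $Y^{(b)}$ whenever $0\le b<\min(m/2,\,Y_t-v)$.

Write $y=Y_t$ and $z_t=e^{2y/m}z$, and condition on $z$ and the residual. Then $Y^{(b)}$ is obtained by replacing $y$ with $y-b$. The density of $y$ is proportional to $\phi(y-x')h(y)$, where $x'=\mu_t+2d/m$ and $h(y)=\exp(-e^{4y/m}\|z\|^2/2)$ is decreasing.

If there are high values of $y$, let $y_0$ be their infimum, and put $y_-=\max(v,\,y_0-m/2)$. By continuity, $\Psi(y_0-x')\le(\beta/2)\Psi(y_--x')$. The high values have mass at most $h(y_0)\Psi(y_0-x')$. The values in $(y_-,y_0)$ are free but not high, and have mass at least
$$h(y_0)\{\Psi(y_--x')-\Psi(y_0-x')\}\geq(2/\beta-1)\,h(y_0)\Psi(y_0-x').$$
Hence $\mathbb P(\text{high})\le(\beta/2)\mathbb P(\text{free})$. By Lemma 1, the expected number of low or high points is at most $\beta\,\mathbb EN_v$.

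**Conclusion.** Repeat the last two steps of Section 6.4 for the hills counted by $V'$, with $w\equiv\alpha/(1-\alpha)$. The only new possibility arises in Case 1, when $t\in C_S$ but $\mu_t\notin J(Y_t)$. If the first condition in (2) fails, then $t$ is low.

Otherwise the second condition fails and $m_S\geq m$. For $b\le m/2$ we have $1-e^{-2b/m}\geq b/m$. So for $s\in\partial U_t$,
$$Y^{(b)}_s-Y^{(b)}_t=b\{1-K(s,t)\}-(1-e^{-2b/m})\ell_t(s)\le0 .$$
By (F2), $t$ is high. Adding the bound for low and high points to the bound for bad markers from (5), and applying Fatou's lemma as before, gives the claim. ∎

### 6.6 Proof of Theorem 3

Let $V(x)$ be the number of false hills at the levels $\alpha_S(x)$. Condition (3) holds with $w=x/\max(N_v,1)$, so Proposition 1 gives $\mathbb EV(x)\le x$. Part (a) follows by Markov's inequality.

Raising the level enlarges the set of reported hills and shrinks each region. So $V(x)$ is nondecreasing in $x$. When $\hat r\geq1$, at least $\hat r$ regions are reported, and
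$$\frac{V(x_{\hat r})}{\hat r}=\sum_{r\geq\hat r}\frac{V(x_{\hat r})}{r(r+1)}\le\sum_{r\geq1}\frac{V(x_r)}{r(r+1)} .$$
The right side has expectation at most $\sum_rx_r/\{r(r+1)\}=q$. ∎

## 7 Proofs for Section 4

### 7.1 Proof of Theorem 4

We drop the index $n$. Put $x=v-\mu_0$ and $\bar H=-\nabla^2\mu_0+\theta I$. The smallest eigenvalue of $\bar H$ is $\lambda+\theta$, and the largest is $O(\lambda)$. Passing to subsequences, we may assume that $x$ converges in $[-\infty,\infty]$. Write
$$Y_s=\mu_s+\zeta K(s,0)+g(s)'z+R_s,$$
where $\zeta=\epsilon_0$, $z=\nabla\epsilon_0$ and $g(s)=\operatorname{Cov}[\nabla\epsilon_0,\epsilon_s]$.

The variables $\zeta$, $z$ and $R$ are independent, with $R_0=0$ and $\nabla R_0=0$. Also $K(s,0)=1-\|s\|^2/2+O(\|s\|^3)$ and $g(s)=s+O(\|s\|^2)$. Let $\|R\|$ be the $C^2$ norm of $R$ on the fixed ball. It has all exponential moments, by Fernique's theorem.

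**The conditional law.** We have $\mathcal D=\{\zeta>\Theta\}$, where
$$x-\Theta=\max_{\|s\|\le\varrho}\frac{\mu_s-\mu_0-x\{1-K(s,0)\}+g(s)'z+R_s}{K(s,0)} .$$
Suppose first that $x$ is bounded below. Then $\mu_s-\mu_0-x\{1-K(s,0)\}=-\frac12(1+o(1))s'\bar Hs$, uniformly on the ball. Hence
$$0\le x-\Theta\le(1+o(1))\frac{\|z\|^2}{2(\lambda+\theta)}+C\varrho^2\|R\|. \tag{6}$$
The normal hazard rate is at most $\theta+1$ on $(-\infty,x]$, and $(\theta+1)\varrho^2\to0$. Therefore
$$1\le\frac{\Psi(\Theta)}{\Psi(x)}\le\exp\Big\{(\tau+o(1))\frac{\|z\|^2}2+o(1)\|R\|\Big\}. \tag{7}$$

Given $\mathcal D$, the law of $(z,R)$ has density proportional to $\Psi(\Theta)$ with respect to its unconditional law. Since $\tau<1$, (7) bounds this density by a fixed integrable function. So $z$ and $\|R\|$ are $O_P(1)$ given $\mathcal D$. If $\tau=0$, (7) also shows that $z$ is asymptotically $N(0,I)$. Given $(z,R)$ and $\mathcal D$, the variable $\zeta$ is standard normal conditioned to exceed $\Theta=x-o_P(1)$. Hence $\zeta=\theta+O_P(1)$.

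If $x\to-\infty$, then $\mathbb P(\mathcal D)\to1$ and the same conclusions are immediate. From now on, all statements are conditional on $\mathcal D$ unless noted.

**Local geometry.** On the ball of radius $\lambda^{-1/3}$ we now have $-\nabla^2Y_s=\bar H+o_P(\lambda)$ uniformly, and $\nabla Y_0=z=O_P(1)$. So with probability tending to one, $Y$ is strongly concave there, with a unique maximum at $\hat t=O_P(1/\lambda)$. Put $\hat Y=Y_{\hat t}$. Uniformly on the ball,
$$\hat Y-Y_t=\tfrac12(1+o_P(1))(t-\hat t)'\bar H(t-\hat t),\qquad \sigma_t=(1+o_P(1))\|\bar H(t-\hat t)\| . \tag{8}$$
Let $u_j<\hat Y\le u_{j+1}$, and put $D=\hat Y-u_j\le\Delta$. On the boundary of the ball, $\hat Y-Y$ is of order $\lambda^{1/3}$. So $\hat t$ lies in a hill $S$ inside the ball.

For $s,t\in\bar S$ with $Y_s\geq Y_t$, concavity gives $\nabla Y_t'(s-t)\geq\frac12(1-o_P(1))\lambda\|s-t\|^2$. Moreover $\|\nabla Y_t\|=o_P(\lambda)$, and
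$$\ell_t(s)=\nabla Y_t'(s-t)+O(\|\nabla Y_t\|\,\|s-t\|^2),\qquad 1-K(s,t)=\tfrac12(1+o(1))\|s-t\|^2 .$$
Thus $m_S\geq(1-o_P(1))\lambda$, which proves (a).

The square root of the Wald statistic has the same expansion as $\sigma_t$ in (8). So $C_S\subset W(1+\delta)$, and $\sigma<c_d<c_{d+1}$ on $W(1-\delta)$. If $S$ is reported, the connected set $W(1-\delta)$ cannot meet the rim, and so it lies in $C_S$. This proves (c).

**The rim.** Minimizing the slope in (8) over the rim gives
$$\min_{\partial S}\sigma^2=2D(\lambda+\theta)(1+o_P(1)). \tag{9}$$
For fixed $(z,R)$, consider $\max_{\|s\|\le\varrho}Y_s$ as a function of $\zeta$. It equals $v$ at $\zeta=\Theta$, and its difference quotients lie in $[1-o(1),1]$.

Suppose $\theta\to\infty$. The overshoot of a normal variable satisfies $\theta(\zeta-\Theta)\Rightarrow\operatorname{Exp}(1)$. Hence
$$\mathcal E:=\theta(\hat Y-v)\Rightarrow\operatorname{Exp}(1), \tag{10}$$
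and $D=\hat Y-v$ with probability tending to one. By (9), the probability of a report tends to $\exp(-\tau c_{d+1}^2/2)$.

Suppose instead that $\theta$ is bounded, so that $\tau=0$. The values of $\zeta$ that put the maximum within $b\le1$ above some level form intervals of length at most $2b$, with left endpoints at least $\Delta$ apart. Their unconditional probability is $O(b)$, and $\mathbb P(\mathcal D)\geq\Psi(x)$ is bounded away from zero. So $D\lambda\to\infty$ in probability, and (9) completes the proof of (b).

If $\tau=0$, then $D\lambda\to\infty$ in both cases, while $\hat Y-Y_0=O_P(1/\lambda)$. So $0\in S$ with probability tending to one. Since $\sigma_0=\|z\|\Rightarrow\chi_d$, (d) follows. ∎

### 7.2 Proof of Theorem 5

Here $\theta=v-\lambda$ for large $n$, and $\bar H=vI$.

**The null count.** The Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) gives the expected number of critical points of $\epsilon$ in $\mathcal T$ above $v$ as
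$$|\mathcal T|(2\pi)^{-d/2}\,\mathbb E\big[|\det\nabla^2\epsilon_0|;\ \epsilon_0>v\big].$$
The matrix $\nabla^2\epsilon_0+\epsilon_0I$ is Gaussian and independent of $\epsilon_0$. Therefore
$$\mathbb E_\varnothing N_v\le(1+o(1))|\mathcal T|\,e_v,\qquad e_v:=(2\pi)^{-(d+1)/2}v^{d-1}e^{-v^2/2}. \tag{11}$$

**Change of measure.** We use the transformation of Siegmund and Yakir (2000). The likelihood ratio of $\mathbb P_\xi$ to $\mathbb P_\varnothing$ is $L_\xi=\exp(\lambda Y_\xi-\lambda^2/2)$. Put $Z_t=\int_{B(t,\varrho)\cap\mathcal T}L_\xi\,d\xi$. By Fubini's theorem,
$$\mathbb E_\varnothing|\mathcal R|=\int_{\mathcal T}\mathbb E_\xi\Big[\sum_{t\in\mathcal R\cap B(\xi,\varrho)}Z_t^{-1}\Big]d\xi . \tag{12}$$

Let $\mathbb Q$ be the law under which $\xi$ is uniform on $\mathcal T$ and $Y\sim\mathbb P_\xi(\cdot\mid\mathcal D(\xi))$. The probability that $\xi$ is within $2\lambda^{-1/3}$ of $\partial\mathcal T$ tends to zero. So by stationarity the conclusions of Section 7.1 hold under $\mathbb Q$. Integrating (8) gives
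$$Z_{\hat t}=(1+o_P(1))\,e^{\lambda\hat Y-\lambda^2/2}\Big(\frac{2\pi}{\lambda v}\Big)^{d/2}.$$

For fixed $(z,R)$ we have $\theta(x-\Theta)\to\tau\|z\|^2/2$. The upper bound is (6), and the lower bound comes from taking $s=z/v$ in the definition of $\Theta$. By (7) and dominated convergence,
$$\mathbb P_\xi(\mathcal D(\xi))\sim\Psi(\theta)\,\mathbb E e^{\tau\|z\|^2/2}\sim\frac{\phi(\theta)}{\theta}\Big(\frac v\lambda\Big)^{d/2}.$$
Since $\theta^2/2+\lambda v-\lambda^2/2=v^2/2$, the last two displays combine to give
$$\frac{\mathbb P_\xi(\mathcal D(\xi))}{e_v\,Z_{\hat t}}=(1+o_P(1))\,\tau^{-1}e^{-(1-\tau)\mathcal E/\tau}. \tag{13}$$

**Conclusion.** Let $X$ be the indicator that $\mathcal R$ meets $B(\xi,\varrho)$. Pass to a subsequence along which $\mathbb E_{\mathbb Q}X$ tends to its upper limit $\pi$, and $(X,\mathcal E)$ converges in law to $(X_\infty,\mathcal E_\infty)$. By (11)–(13) and Fatou's lemma,
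$$\alpha\geq\mathbb E\big[X_\infty\,\tau^{-1}e^{-(1-\tau)\mathcal E_\infty/\tau}\big].$$
Here $\mathbb EX_\infty=\pi$, and $\mathcal E_\infty\sim\operatorname{Exp}(1)$ by (10). The weight is decreasing in $\mathcal E_\infty$, so the right side is smallest when $X_\infty=\mathbf 1\{\mathcal E_\infty>\log(1/\pi)\}$. Hence
$$\alpha\geq\int_{\log(1/\pi)}^\infty\tau^{-1}e^{-y/\tau}\,dy=\pi^{1/\tau},$$
that is, $\pi\le\alpha^\tau$. ∎
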